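\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\proj}{proj}

\title{Minimax Rates for Variational Inequalities\\ with Arbitrarily Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, the minimax error of solving a variational inequality (VI) from a stream of $T$ dependent samples, each of which gives an $L$-Lipschitz, $\mu$-strongly monotone operator. No mixing is assumed. We only require that the sum of any $n$ consecutive noise vectors at the solution has root mean square at most $s(n)$. For every such profile $s$, the minimax root mean square error of single-pass methods is of order
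\[
\frac{1}{\mu T}\sum_{i\ge0:\ 2^i\le\min\{K,T\}}2^{i/2}\,s(T/2^i),
\]
capped at the initial distance, where $K=(L/\mu)^2$ for general operators and $K=L/\mu$ for gradients. The upper bound comes from an Extragradient method with an anchor at every dyadic time scale, and it can be attained without knowing $s$. The lower bound holds for all randomized methods, already on finite ergodic Markov chains. For $s(n)=\sqrt{Vn}$ and $T\ge L/\mu$, the optimal squared error is of order $V\log^2(2L/\mu)/(\mu^2T)$. So the mixing time can be dropped altogether, and the exact price relative to the empirical solution is a squared logarithm of the condition number.
\end{abstract}

\section{Introduction}

Stochastic first-order methods are often run on data that are far from independent, such as trajectories of a controlled system, random walks on a network, time series, or planned passes over a dataset. The standard theory handles this through a mixing time $\tau$ \cite{Duchi,Dorfman,Beznosikov}. One steps back by about $\tau$ iterations, or forms batches of that size, and treats the result as nearly independent. However, the mixing time is a property of the whole process. It is hard to estimate, it may be infinite, and it does not see cancellations in the noise.

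Variational inequalities cover convex minimization and convex-concave saddle point problems. For them, Solodkin, Ermoshin, Gavrilenko and Beznosikov \cite{Source} studied a setting in which every realization of the operator is $L$-Lipschitz and $\mu$-strongly monotone, and the noise is bounded by $\sigma_*$ only at the solution. Smooth convex losses with a quadratic regularizer are a typical example. With $\kappa=L/\mu$, their bound for Extragradient is $\widetilde{\mathcal O}(\kappa+\tau^2\sigma_*^2/(\mu^2\epsilon))$ samples for squared error $\epsilon$. Their experiments show a milder effect of $\tau$, and they ask for a sharper account of it.

In this setting there is a reason to doubt that $\tau$ is the right parameter at all. The error of the exact solution of the empirical problem is controlled by the sum of the noise vectors at the solution, whatever the dependence. Can a method that sees each sample only once also work with such sums alone, and what does it lose? We answer this question for every possible growth of the sums.

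\subsection{Related Work}

The basic deterministic methods for monotone Lipschitz VIs are Extragradient \cite{Korpelevich} and Mirror-Prox \cite{Nemirovski}. For independent samples, \cite{Juditsky} treats noise of bounded variance. The same-sample Extragradient of \cite{Mishchenko} needs a variance bound only at the solution and has complexity $\widetilde{\mathcal O}(\kappa+\sigma_*^2/(\mu^2\epsilon))$. In smooth strongly convex minimization with independent samples, one pass suffices to compete with the empirical minimizer \cite{Frostig}.

Markovian noise in VIs is studied in \cite{Kotsalis,Beznosikov,Source}, and with a memory buffer in \cite{Nakul}. The closest result for minimization is due to Even \cite{Even}. He bounds the error of SGD under any ordering by partial sums of gradients at the optimum, with an additional factor $\kappa$ in the squared error. Lower bounds in terms of $\tau$ appear in \cite{Duchi,Bresler,Beznosikov}.

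Beyond Markov chains, \cite{Godichon,Fort} assume that the conditional bias of the oracle decays, and \cite{Chandak} gives finite-time bounds under long-range dependent noise. The analysis of example orderings in \cite{Lu} is based on averages of consecutive gradient errors. Lower bounds are known for permutation-based SGD \cite{Cha} and for block-cyclic data \cite{Eichner}. We are not aware of an earlier minimax characterization in terms of the partial sums of the noise at the solution.

Several of our tools have precedents. Pulling the iterate towards one reference point is used in variance reduction \cite{Katyusha,Alacaoglu}, and sums of proximal terms are used in recursive regularization \cite{AllenZhu}. Stages of doubling length are standard \cite{Hazan}. Our dyadic decomposition follows the proof of the Rademacher--Menshov inequality, and our hard noise generalizes the discrete Hilbert kernel that shows its sharpness \cite{Kashin}. We hide directions by a random rotation as in \cite{Woodworth}, choose scales by the frequency envelope device of \cite{Tao}, and select among estimators in the spirit of \cite{Lepski}.

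\subsection{Our Contributions}

Suppose that the sum of any $n$ consecutive noise vectors at the solution has root mean square at most $s(n)$. Let $K=\kappa^2$ in general and $K=\kappa$ for gradients.

\medskip\noindent$\bullet$ \textbf{The Minimax Rate for Every Noise Profile}\\
Consider methods that may query the $W$ most recent samples and start within distance $R$ of the solution. We prove (Theorem~\ref{th:minimax}) that their minimax root mean square error is, up to universal constants,
\[
\min\Bigg\{R,\ \frac{1}{\mu T}\sum_{i\ge 0:\ 2^i\le\min\{K,\,T/W\}}2^{i/2}\,s(T/2^i)\Bigg\}.
\]
This holds for all values of the parameters. The term $i=0$ is the error bound of the empirical solution. The other terms are the price of streaming.

\medskip\noindent$\bullet$ \textbf{A Method That Needs No Mixing}\\
Algorithm~\ref{alg} makes at most two oracle calls per sample and stores $\mathcal O(\log 2\kappa)$ vectors. Its guarantee holds for every individual data sequence (Theorem~\ref{th:upper}). In the setting of \cite{Source} it has complexity $\widetilde{\mathcal O}(\kappa+\tau\sigma_*^2/(\mu^2\epsilon))$, without knowing $\tau$ or $\sigma_*$. With more calls per sample, one method attains the sum above for all profiles at once (Theorem~\ref{th:adaptive}).

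\medskip\noindent$\bullet$ \textbf{A Separation Between Streaming and Empirical Solutions}\\
For $s(n)=\sqrt{Vn}$ and $T\ge\kappa$, every single-pass method loses a factor of order $\log^2\kappa$ in squared error. This remains true if it may store up to $\kappa^{0.99}$ samples of its own choice (Theorem~\ref{th:buffer}). For bounded partial sums and $T\ge K$, the single-pass loss is of order $\kappa^2$ for general operators and $\kappa$ for gradients.

\subsection{Notation}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$, and $x_+=\max\{x,0\}$. The Euclidean projection onto the feasible set is $\proj$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

\section{Technical preliminaries}

Let $\cZ\subseteq\R^d$ be nonempty, closed and convex. We consider the problem
\begin{equation}\label{eq:vi}
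\text{find } z^*\in\cZ \text{ such that } \ip{F(z^*)}{z-z^*}\ge0 \text{ for all } z\in\cZ .
\end{equation}
The samples $\xi^1,\xi^2,\dots$ satisfy $\E F(z,\xi^t)=F(z)$ for each fixed $z$ and $t$. Their joint law is otherwise arbitrary. The first two assumptions are those of \cite{Source}. They imply that $z^*$ exists and is unique.

\begin{assumption}[Lipschitzness]\label{as:lip}
$\|F(z,\xi)-F(z',\xi)\|\le L\|z-z'\|$ for all $\xi$ and all $z,z'\in\R^d$.
\end{assumption}

\begin{assumption}[strong monotonicity]\label{as:mon}
$\ip{F(z,\xi)-F(z',\xi)}{z-z'}\ge\mu\|z-z'\|^2$ for all $\xi$ and all $z,z'\in\R^d$, where $\mu>0$.
\end{assumption}

We treat two cases together. In the \emph{general case} we put $K=\kappa^2$. In the \emph{potential case}, where every $F(\cdot,\xi)$ is a gradient, we put $K=\kappa$.

A \emph{profile} is a function $s:(0,\infty)\to(0,\infty)$ such that $s(x)$ is nondecreasing and $s(x)/x$ is nonincreasing. The next assumption replaces both the noise bound and the ergodicity assumption of \cite{Source}.

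\begin{assumption}[noise profile at the solution]\label{as:noise}
Let $b^t=F(z^*,\xi^t)-F(z^*)$. There is a profile $s$ such that
\[
\|b^{t+1}+\dots+b^{t+n}\|_{L^2}\le s(n)\qquad\text{for all } t\ge0,\ n\ge1 .
\]
\end{assumption}

Every stationary stream with $0<\|b^1\|_{L^2}<\infty$ satisfies this assumption. Its smallest profile is $s(x)=\sup_{m\ge1}\|b^1+\dots+b^m\|_{L^2}\min\{1,x/m\}$. Summable covariances give $s(x)=\sqrt{Vx}$. Long-range dependence with Hurst exponent $H$ gives $s(x)=\sigma x^H$. Cyclic and reshuffled passes over a finite dataset give a bounded profile.

A \emph{method with window} $W\in\{1,\dots,T\}$ is given $\cZ$ and a point $z^0\in\cZ$. At time $t=1,\dots,T$ it may evaluate the operators $F(\cdot,\xi^{t'})$ with $t-W<t'\le t$ at adaptively chosen points of $\R^d$. It then outputs a point $\hat z$. It may be randomized and may remember all answers. Its total number of calls is bounded by some $Q<\infty$, which is arbitrary but does not depend on the instance or its dimension. The case $W=1$ is a single pass. For fixed $\mu,L,s,R,T,W$, the \emph{minimax error} is
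\[
\mathcal E^*=\inf_{\text{methods}}\ \sup_{\text{instances}}\ \|\hat z-z^*\|_{L^2}.
\]
The supremum is over all instances of the case considered, in all dimensions, that satisfy Assumptions~\ref{as:lip}--\ref{as:noise} and $\|z^0-z^*\|\le R$.

For integers $i\ge0$ and real $x\ge1$ we define
\[
T_i=2^{-i}T,\qquad \phi_i=\frac{2^{i/2}s(T_i)}{\mu T},\qquad \Phi(x)=\sum_{i\ge0:\ 2^i\le x}\phi_i .
\]
The definition of a profile gives
\begin{equation}\label{eq:regular}
s(x)\min\{1,n/x\}\le s(n),\qquad 2^{-1/2}\le\phi_{i+1}/\phi_i\le2^{1/2},\qquad \Phi(2x)\le3\Phi(x).
\end{equation}
The number $\phi_0$ is our benchmark. Let $\bar z$ solve \eqref{eq:vi} for the empirical operator $\frac1T\sum_{t\le T}F(\cdot,\xi^t)$. Adding the two variational inequalities yields $\mu\|\bar z-z^*\|^2\le\ip{\frac1T\sum_{t\le T} b^t}{z^*-\bar z}$, so $\|\bar z-z^*\|_{L^2}\le\phi_0$.

\section{Main results}

\subsection{Upper bounds}

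Without independence, the difficult term in the analysis is the inner product of the noise with the iterates. It is large only if the two oscillate on the same time scale. We therefore keep one anchor for each dyadic scale, equal to the mean of the iterates over the previous block of that length. The pull towards the anchor produces a negative term that pays for oscillation on that scale.

Let $n_0$ and $N_0$ be the smallest powers of two with $n_0\ge256\kappa$ and $N_0\ge256K$. Put $J=\lceil\log_2\min\{N_0,T+1\}\rceil$. The method works in stages. If $T<4n_0$, there are no stages. Otherwise there are $\lfloor T/(2n_0)\rfloor$ stages of length $n_0$, followed by one stage of each length $2n_0,4n_0,8n_0,\dots$ that does not exceed $T/4$. This uses at most $T$ samples.

\begin{algorithm}[ht]
\caption{\texttt{Multiscale Anchored Extragradient}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Parameters:} weights $p_0,\dots,p_{J-1}>0$ with $\sum_i p_i\le1$
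\State \textbf{Initialization:} $z=z^0$
\For{each stage, of length $n$}
  \State $N=\min\{n,N_0\}$, \ $D=\log_2N$, \ $w_0=\dots=w_D=z$
  \State $\lambda_i=\mu2^ip_i/32$ for $0\le i<D$, \ $\lambda_D=\mu N/32$, \ $\Lambda=\sum_{i=0}^D\lambda_i$
  \For{$k=1$ \textbf{to} $N$}
    \State let $G_k$ be the mean of $F(\cdot,\xi^t)$ over the next $n/N$ samples
    \State $x_k=\Lambda^{-1}\sum_{i=0}^D\lambda_iw_i$
    \State $v_k=\proj(x_k-G_k(x_k)/\Lambda)$
    \State $y_k=\proj(x_k-G_k(v_k)/\Lambda)$ if $n=N$, and $y_k=v_k$ otherwise
    \State for each $i$ such that $2^{D-i}$ divides $k$, set $w_i$ to the mean of $y_{k-2^{D-i}+1},\dots,y_k$
  \EndFor
  \State $z=\frac1N\sum_{k=1}^Ny_k$
\EndFor
\State \textbf{Output:} $z_p=z$
\end{algorithmic}
\end{algorithm}

A batch of several samples is evaluated only at $x_k$, which is known before the batch starts. Hence Algorithm~\ref{alg} has window $W=1$. Its analysis rests on two deterministic lemmas. The first concerns one step.

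\begin{lemma}\label{lem:step}
Let Assumptions~\ref{as:lip} and \ref{as:mon} hold, and put $\bar b_k=G_k(z^*)-F(z^*)$. Every step of Algorithm~\ref{alg} satisfies
\[
\Lambda\ip{y_k-x_k}{y_k-z^*}+\ip{\bar b_k}{y_k-z^*}+\frac\mu2\|y_k-z^*\|^2\le\frac\Lambda4\|y_k-x_k\|^2+\frac{\|\bar b_k\|^2}{\Lambda}.
\]
\end{lemma}

\begin{proof}
We drop the index $k$. First let $n>N$. Then $y=v$ and $\Lambda\ge\mu N_0/32\ge 8\mu K$. The projection inequality $\ip{\Lambda(y-x)+G(x)}{y-z^*}\le0$ and \eqref{eq:vi} give
\[
\Lambda\ip{y-x}{y-z^*}+\ip{\bar b}{y-z^*}+\ip{G(x)-G(z^*)}{y-z^*}\le0 .
\]
It is enough to show that the last inner product is at least $\frac\mu2\|y-z^*\|^2-\frac{\mu K}2\|y-x\|^2$. In the general case it is at least $\mu\|y-z^*\|^2-L\|y-x\|\|y-z^*\|$, and Young's inequality applies. In the potential case let $G=\nabla f$ and $\mathsf D(a,a')=f(a)-f(a')-\ip{\nabla f(a')}{a-a'}$. The inner product then equals
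\[
\mathsf D(y,z^*)+\mathsf D(z^*,x)-\mathsf D(y,x)\ge\frac\mu2\|y-z^*\|^2-\frac L2\|y-x\|^2 .
\]

Now let $n=N$, so that $\Lambda\ge\mu n_0/32\ge8L$. The projection is nonexpansive, so $\|y-v\|\le\frac18\|v-x\|$. Hence $\|v-x\|\le\frac87\|y-x\|$ and $\|y-v\|\le\frac17\|y-x\|$. The two projection inequalities
\[
\ip{\Lambda(y-x)+G(v)}{y-z^*}\le0,\qquad \ip{\Lambda(v-x)+G(x)}{v-y}\le0
\]
imply
\begin{align*}
\Lambda\ip{y-x}{y-z^*}+\ip{G(v)}{v-z^*}&\le\ip{G(v)-G(x)-\Lambda(v-x)}{v-y}\\
&\le(L+\Lambda)\|v-x\|\|v-y\|\le\tfrac9{49}\Lambda\|y-x\|^2 .
\end{align*}
By Assumption~\ref{as:mon}, \eqref{eq:vi} and Young's inequality,
\begin{align*}
\ip{G(v)}{v-z^*}&\ge\mu\|v-z^*\|^2+\ip{\bar b}{v-z^*}\\
&\ge\frac\mu2\|y-z^*\|^2+\ip{\bar b}{y-z^*}-\frac{\|\bar b\|^2}\Lambda-\Big(\mu+\frac\Lambda4\Big)\|y-v\|^2 .
\end{align*}
Since $(\mu+\Lambda/4)\|y-v\|^2\le\frac1{49}\Lambda\|y-x\|^2$ and $\frac{10}{49}<\frac14$, the claim follows.
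\end{proof}

The second lemma concerns a whole stage. For $0\le i\le D$, split the $n$ samples of the stage into $2^i$ consecutive blocks $I$ of equal length, and set
\[
\beta_i=2^{-i}\sum_{I}\Big\|\frac1{|I|}\sum_{t\in I}b^t\Big\|^2 .
\]

\begin{lemma}\label{lem:stage}
Let Assumptions~\ref{as:lip} and \ref{as:mon} hold. If a stage starts at $z$ and ends at $z^+$, then
\[
\|z^+-z^*\|^2\le\frac18\|z-z^*\|^2+\frac{200}{\mu^2}\sum_{i=0}^{D-1}\frac{\beta_{i+1}}{2^ip_i}.
\]
\end{lemma}

\begin{proof}
Let $w_{i,k}$ be the value of $w_i$ used to form $x_k$. We regard $y=(y_k)$, $w_i=(w_{i,k})$, $\bar b=(\bar b_k)$ and the constant sequence $z^*$ as elements of the Euclidean space $(\R^d)^N$. By the definition of $x_k$ and convexity,
\begin{align*}
\Lambda\ip{y_k-x_k}{y_k-z^*}&=\sum_{i=0}^D\frac{\lambda_i}2\Big(\|y_k-w_{i,k}\|^2+\|y_k-z^*\|^2-\|w_{i,k}-z^*\|^2\Big),\\
\Lambda\|y_k-x_k\|^2&\le\sum_{i=0}^D\lambda_i\|y_k-w_{i,k}\|^2 .
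\end{align*}
Split $\{1,\dots,N\}$ into $2^i$ equal consecutive blocks, called blocks of level $i$. The sequence $w_i$ equals $z$ on the first of them. On each later one it equals the mean of $y$ over the previous block. Jensen's inequality therefore gives
\[
\|w_i-z^*\|^2\le2^{-i}N\|z-z^*\|^2+\|y-z^*\|^2 .
\]
Also $\sum_{i=0}^D2^{-i}\lambda_i\le\mu/16$. Summing Lemma~\ref{lem:step} over $k$, we obtain
\begin{equation}\label{eq:energy}
\frac\mu2\|y-z^*\|^2+\sum_{i=0}^D\frac{\lambda_i}4\|y-w_i\|^2\le\frac{\mu N}{32}\|z-z^*\|^2+\frac{\|\bar b\|^2}{\lambda_D}-\ip{\bar b}{y-z^*}.
\end{equation}

Let $P_i$ be the orthogonal projection in $(\R^d)^N$ that averages over the blocks of level $i$. Then $P_D$ is the identity and $\|P_i\bar b\|^2=N\beta_i$. The sequence $(P_{i+1}-P_i)\bar b$ has squared norm at most $N\beta_{i+1}$. It is orthogonal to every sequence that is constant on the blocks of level $i$, in particular to $w_i-z^*$. Hence
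\begin{align*}
-\ip{\bar b}{y-z^*}&=-\ip{P_0\bar b}{y-z^*}-\sum_{i=0}^{D-1}\ip{(P_{i+1}-P_i)\bar b}{y-w_i}\\
&\le\frac\mu4\|y-z^*\|^2+\frac{N\beta_0}\mu+\sum_{i=0}^{D-1}\Big(\frac{\lambda_i}4\|y-w_i\|^2+\frac{N\beta_{i+1}}{\lambda_i}\Big).
\end{align*}
We insert this in \eqref{eq:energy}, use $N\|z^+-z^*\|^2\le\|y-z^*\|^2$, and divide by $\mu N/4$:
\[
\|z^+-z^*\|^2\le\frac18\|z-z^*\|^2+\frac1{\mu^2}\Bigg(4\beta_0+128\sum_{i=0}^{D-1}\frac{\beta_{i+1}}{2^ip_i}+64\,\frac{\beta_D}{2^{D-1}}\Bigg).
\]
It remains to use $\beta_0\le\beta_1$ and $p_i\le1$.
\end{proof}

\begin{theorem}[Convergence of Algorithm~\ref{alg}]\label{th:upper}
Let Assumptions~\ref{as:lip} and \ref{as:mon} hold. There are nonnegative functions $X_0,\dots,X_{J-1}$ of $b^1,\dots,b^T$, not depending on the weights, such that for every data sequence and all weights $p$,
\begin{equation}\label{eq:pathwise}
\|z_p-z^*\|^2\le64\,e^{-T/(512\kappa)}\|z^0-z^*\|^2+\sum_{i=0}^{J-1}\frac{X_i}{p_i}.
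\end{equation}
Under Assumption~\ref{as:noise} they satisfy $\E X_i\le(320\,\phi_i)^2$.
\end{theorem}

\begin{proof}
Note that $n_0<512\kappa$. If $T<4n_0$, then $z_p=z^0$ and $64e^{-T/(512\kappa)}\ge64e^{-4}>1$, so we take $X_i=0$.

Otherwise, number the stages backwards by $l=0,1,\dots$. Let $\beta^{(l)}_i$ be the quantities of stage $l$, set to zero if $i$ exceeds the value of $D$ in that stage. Define
\[
X_i=\frac{200}{\mu^22^i}\sum_l8^{-l}\beta^{(l)}_{i+1}.
\]
Iterating Lemma~\ref{lem:stage} gives \eqref{eq:pathwise}, because $8^{-\lfloor T/(2n_0)\rfloor}\le8e^{-T/(512\kappa)}$. The length $n$ of stage $l$ satisfies $2^{-l}T/8\le n\le T$. By Assumption~\ref{as:noise},
\[
\E\beta^{(l)}_{i+1}\le\bigg(\frac{s(2^{-i-1}n)}{2^{-i-1}n}\bigg)^2\le256\cdot4^l\,\frac{4^is(T_i)^2}{T^2}=256\cdot4^l\mu^22^i\phi_i^2 .
\]
Thus $\E X_i\le200\cdot256\cdot2\,\phi_i^2=(320\phi_i)^2$.
\end{proof}

If $i<J$, then $2^i\le\min\{256K,T\}$. So \eqref{eq:regular} gives
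\begin{equation}\label{eq:sumphi}
\sum_{i<J}\phi_i\le C\,\Phi(\min\{K,T\}).
\end{equation}
We also have $J\le9+2\log_2\kappa$. Substituting two choices of weights in Theorem~\ref{th:upper} yields the following.

\begin{corollary}[Weight tuning for Theorem~\ref{th:upper}]\label{cor:tuning}
Let Assumptions~\ref{as:lip}--\ref{as:noise} hold and $\|z^0-z^*\|\le R$.

\emph{(a)} For $p_i=\phi_i/\sum_{j<J}\phi_j$,
\[
\|z_p-z^*\|_{L^2}\le8e^{-T/(1024\kappa)}R+C\,\Phi(\min\{K,T\}).
\]

\emph{(b)} For $s(x)=\sqrt{Vx}$ and $p_i=1/J$, the accuracy $\E\|z_p-z^*\|^2\le\epsilon$ is reached with
\[
T=\mathcal O\bigg(\kappa\log\Big(2+\frac{R^2}\epsilon\Big)+\frac{V\log^2(2\kappa)}{\mu^2\epsilon}\bigg)\quad\text{samples and oracle calls.}
\]
\end{corollary}

Part (a) uses the shape of $s$. This knowledge can be avoided, because \eqref{eq:pathwise} holds for all weights with the same $X_i$. The next theorem does so and also covers longer windows.

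\begin{theorem}[Adaptation to the profile]\label{th:adaptive}
For every integer $q\ge1$ there is a method with window $W$, depending only on $\mu,L,K,T,W,q$, such that under Assumptions~\ref{as:lip}--\ref{as:noise}, with any profile,
\[
\|\hat z-z^*\|_{L^2}\le48\exp\Big(-\frac{q\lfloor T/W\rfloor}{1024\kappa}\Big)\|z^0-z^*\|+C\,\Phi(\min\{K,T/W\}).
\]
It makes $\mathcal O(qK^2)$ calls per sample.
\end{theorem}

\begin{proof}
\emph{The case $W=q=1$.} Let $\mathcal P$ be the set of weights $p_i=k_i/(2J)$, where the $k_i$ are positive integers with $\sum_ik_i\le2J$. It has $\binom{2J}J\le N_0^2$ elements. Run Algorithm~\ref{alg} in parallel for all $p\in\mathcal P$ on the same stream. Call a pair $(z,\alpha)\in\cZ\times[0,\infty)^J$ \emph{feasible} if
\[
\|z_p-z\|^2\le\sum_i\alpha_i^2/p_i\qquad\text{for all }p\in\mathcal P .
\]
Let $(\hat z,\hat\alpha)$ be a feasible pair with the smallest $\sum_i\hat\alpha_i$. It exists by compactness, and we break ties lexicographically.

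By \eqref{eq:pathwise}, the pair $(z^*,\alpha)$ is feasible, where $\alpha_0^2=X_0+64e^{-T/(512\kappa)}\|z^0-z^*\|^2$ and $\alpha_i^2=X_i$ for $i\ge1$. Put $m_i=\max\{\alpha_i,\hat\alpha_i\}$ and $m=\sum_im_i\le2\sum_i\alpha_i$. If $m=0$, then $\hat z=z^*$. Otherwise the integers $k_i=\lfloor Jm_i/m\rfloor+1$ define a point $p\in\mathcal P$ with $p_i\ge m_i/(2m)$, so $\sum_im_i^2/p_i\le2m^2$. Both $\hat z$ and $z^*$ lie within $\sqrt2\,m$ of this $z_p$. Hence $\|\hat z-z^*\|\le6\sum_i\alpha_i$. Minkowski's inequality, Theorem~\ref{th:upper} and \eqref{eq:sumphi} give the claim.

\emph{Arbitrary $W$ and $q$.} Form $T'=\lfloor T/W\rfloor$ consecutive groups of $W$ samples. When a group fills the window, pass its mean operator $q$ times in a row to the method above. This creates a stream of length $qT'$ that satisfies Assumptions~\ref{as:lip} and \ref{as:mon} with the same $F$.

Let $s_W(x)=\min\{s(x),xs(W)/W\}$. This is a profile that equals $s$ on $[W,\infty)$ and is linear on $(0,W]$. Any $n$ consecutive terms of the new stream consist of at most $n/q$ complete runs of $q$ copies and at most two incomplete runs. Their noise sum thus has $L^2$ norm at most
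\[
\frac qWs_W\Big(\frac{nW}q\Big)+2\min\{n,q\}\frac{s(W)}W\le\frac{3q}Ws_W\Big(\frac{nW}q\Big).
\]
The right side is a profile in $n$. Since $T/2\le T'W\le T$, the numbers $\phi_i'$ of the new stream satisfy $\phi_i'\le6\cdot2^{i/2}s_W(T_i)/(\mu T)$. Let $i_0=\lfloor\log_2(T/W)\rfloor$. For $i\le i_0$ we get $\phi_i'\le6\phi_i$. For $i>i_0$ we use $T_{i_0}/2<W\le T_{i_0}$ to get
\[
\phi_i'\le6\cdot2^{-i/2}\frac{s(W)}{\mu W}\le12\cdot2^{-(i-i_0)/2}\phi_{i_0}.
\]
Therefore $\sum_{2^i\le K}\phi_i'\le C\Phi(\min\{K,T/W\})$, and the first case completes the proof.
\end{proof}

\subsection{Lower bounds}

From now on $\cZ=\R^d$ and $z^0=0$, and the letters $N$ and $D$ refer to the hard instance. All hard instances use the following Markov chain, with integer parameters $N$ and $B$. Its states are $0,1,\dots,NB$. It moves deterministically along $1\to2\to\dots\to NB\to0$. From $0$ it moves to $0$ or to $1$, with probability $1/2$ each. The chain is irreducible and aperiodic, and its stationary law gives mass $1/(NB+2)$ to each nonzero state. We start it from this law. The \emph{phase} of a state $\xi\ne0$ is $\lceil\xi/B\rceil\in\{1,\dots,N\}$. The proofs remain valid if the method observes the states.

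We begin with the term $\phi_0$.

\begin{lemma}\label{lem:twopoint}
For every method with window $T$ there is a one-dimensional potential instance with $|z^*|\le R$ that satisfies Assumptions~\ref{as:lip}--\ref{as:noise} and has $\|\hat z-z^*\|_{L^2}\ge\frac14\min\{R,\phi_0\}$.
\end{lemma}

\begin{proof}
Take $N=2$, $B=2T$ and $u=\pm\min\{R,\phi_0/2\}$. Let $F(z,\xi)$ equal $\mu z$ in phase $1$, $\mu(z-2u)$ in phase $2$, and $\mu(z-u)$ in state $0$. Then $z^*=u$. By \eqref{eq:regular}, a sum of $n$ consecutive noises has absolute value at most $\mu|u|\min\{n,2T\}\le s(n)$. With probability $(T+1)/(4T+2)\ge1/4$, all $T$ samples lie in phase $1$, and then the output does not depend on the sign of $u$. So for one of the signs, $\E|\hat z-u|^2\ge u^2/4$.
\end{proof}

To obtain the other terms, we let each phase reveal one new coordinate of the solution and hide the rest. This requires a monotone operator that has a prescribed value at the solution but reveals nothing at the points that a method can find. For $\rho>0$ let $U(z)=(1-\rho/\|z\|)_+z$. This is the gradient of half the squared distance to the ball of radius $\rho$ about the origin.

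\begin{lemma}\label{lem:hidden}
There is a universal constant $C_0\ge1$ with the following property. Let $\rho>0$, let $a,r\in\R^d$ satisfy $\ip ar>0$, and let $\Pi$ be the orthogonal projection onto their span.

\emph{(a)} If $\Gamma\ge C_0\|a\|/\|r\|$, there is a map $A:\R^d\to\R^d$ such that $A+\Gamma U$ is monotone and $2\Gamma$-Lipschitz, and
\begin{align*}
A(z)&=a&&\text{if }\|z\|\le\rho\text{ and }\Pi z=r,\\
A(z)&=0&&\text{if }\|z\|\ge3\rho\text{ or }\|\Pi z\|\le\ip ar/(6\|a\|).
\end{align*}

\emph{(b)} If $\Gamma\ge C_0\|a\|^2/\ip ar$, the same holds with a gradient map $A$ that is determined by $a$, $\ip ar$ and $\rho$, and that vanishes whenever $\ip az\le\ip ar/2$.
\end{lemma}

\begin{proof}
Put $\theta=\ip ar/(6\|a\|)\le\|r\|/6$. We first build a monotone $\Gamma_0$-Lipschitz map $A_0$ with $A_0(z)=A_0(\Pi z)$, $A_0(r)=a$, and $A_0(z)=0$ for $\|\Pi z\|\le\theta$.

For (b), take $A_0=\nabla\varphi$, where $\varphi(z)=\big(\ip az-\ip ar/2\big)_+^2/\ip ar$. Here $\Gamma_0=2\|a\|^2/\ip ar$.

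For (a), put $\gamma=\|a\|/\|r\|$. In the plane spanned by $a$ and $r$, let $z^\perp$ be the rotation of $z$ by a right angle. Choose the orientation so that $a=\ip ar\,r/\|r\|^2+\omega r^\perp$ with $0\le\omega\le\gamma$. If $a$ and $r$ are parallel, then $\omega=0$ and the rotational term below is omitted. For $z$ in the span and $t=\|z\|$, define
\begin{gather*}
A_0(z)=f_1(t)\frac zt+f_2(t)\frac{z^\perp}t,\\
f_1(t)=3\gamma\min\{(t-\theta)_+,2\theta\},\qquad f_2(t)=\omega\min\{3(t-2\theta)_+,t\}.
\end{gather*}
Extend it by $A_0(z)=A_0(\Pi z)$. Since $f_1(\|r\|)=\ip ar/\|r\|$ and $f_2(\|r\|)=\omega\|r\|$, we have $A_0(r)=a$. For $t\notin\{\theta,2\theta,3\theta\}$, the Jacobian in the basis $(z/t,z^\perp/t)$ is
\[
\begin{pmatrix}f_1'&-f_2/t\\ f_2'&f_1/t\end{pmatrix}.
\]
Its entries are at most $3\gamma$ in absolute value, so we can take $\Gamma_0=6\gamma$. Its diagonal is nonnegative. Hence its symmetric part is positive semidefinite if $(f_2'-f_2/t)^2\le4f_1'f_1/t$. The left side vanishes unless $2\theta<t<3\theta$. In that range it equals $(6\omega\theta/t)^2\le9\gamma^2$, while the right side is at least $18\gamma^2$. So $A_0$ is monotone by Lemma~\ref{lem:jacobian}.

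Next we cut off $A_0$ far from the origin. Fix a smooth $\zeta_0:\R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. The function $\zeta(z)=\zeta_0(\|z\|/\rho)$ satisfies $\|\nabla\zeta\|\le C/\rho$ and $\|\nabla^2\zeta\|_{\rm op}\le C/\rho^2$. Set $A=\zeta A_0$ in case (a) and $A=\nabla(\zeta\varphi)$ in case (b). This map takes the required values.

We have $\|A_0(z)\|\le\Gamma_0\|z\|$, and in case (b) also $0\le\varphi(z)\le\Gamma_0\|z\|^2/2$. So the product rule gives $\nabla A=\zeta\nabla A_0+E$ almost everywhere, where $E$ vanishes outside the shell $2\rho\le\|z\|\le3\rho$ and $\|E\|_{\rm op}\le C_1\Gamma_0$ for a universal $C_1$. Moreover $0\preceq\nabla U\preceq I$, and $\nabla U\succeq I/2$ on the shell. By Lemma~\ref{lem:jacobian}, $A+\Gamma U$ is monotone and $2\Gamma$-Lipschitz once $\Gamma\ge2(1+C_1)\Gamma_0$. Take $C_0=12(1+C_1)$.
\end{proof}

\paragraph{The hard instance.}
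Fix $M=2^D\le T$ with an integer $D\ge0$. Use the chain with $N=8M$ and $B=\lceil T/M\rceil\le2T/M$. We keep only the scales
\[
\mathcal I=\big\{i\in\{0,\dots,D\}:\ \phi_j\le2^{|i-j|/4}\phi_i\text{ for all }j\in\{0,\dots,D\}\big\},
\]
and put $\Sigma=\sum_{i\in\mathcal I}\phi_i$. By Lemma~\ref{lem:peaks}, $\Sigma\ge\Phi(M)/12$. Define
\[
\eta=\min\Big\{\frac1{150},\frac R\Sigma\Big\},\qquad \bar h=\eta\mu\sqrt M\,\Sigma,\qquad \delta=\frac{\bar h}{2\mu N}=\frac{\eta\Sigma}{16\sqrt M},\qquad \rho=\delta\sqrt N\le R .
\]
For $\ell_i=2^{-i}M$ consider the following functions on $\mathbb Z$:
\begin{gather*}
\psi_i=\mathbf 1_{[2,\,\ell_i+1]}-\mathbf 1_{[1-\ell_i,\,0]},\qquad \chi=\mathbf 1_{\{1\}}-\mathbf 1_{\{0\}},\\
h=\mu\delta\chi+\eta\mu\sqrt M\sum_{i\in\mathcal I}\frac{\phi_i}{\ell_i}\,\psi_i .
\end{gather*}
The kernel $h$ is supported on $[1-M,M+1]$, is nonnegative on $[2,\infty)$, and satisfies
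\begin{equation}\label{eq:kernel}
\sum_mh(m)=0,\qquad h(1)=\mu\delta,\qquad \sum_{m\ge2}h(m)=\bar h .
\end{equation}
For $s(x)=\sqrt{Vx}$ it behaves like a multiple of the Hilbert kernel $1/m$.

Let $e_1,\dots,e_N\in\R^d$ be orthonormal. The solution will be $u$, and the noise in phase $k$ will be $b_k$, where
\[
u=\delta\sum_{j=1}^Ne_j,\qquad b_k=\sum_mh(m)\,e_{k+m}\quad(\text{indices modulo }N).
\]
The noise in state $0$ will be zero. Note that $\|u\|=\rho$.

Call phase $k$ \emph{hard} if $M<k\le5M$. In a hard phase no index wraps around. By \eqref{eq:kernel} the coefficient of $e_{k+1}$ in $b_k-\mu u$ is zero, so $b_k-\mu u=g_k+a_k$ with
\[
g_k=\sum_{j=1}^k\big(h(j-k)-\mu\delta\big)e_j,\qquad a_k=\sum_{j=k+2}^N\big(h(j-k)-\mu\delta\big)e_j .
\]
Let $r_k=\delta\sum_{j=k+2}^Ne_j$. From \eqref{eq:kernel}, $\mu\delta N=\bar h/2$ and $N-k-1\ge N/4$ we get
\begin{equation}\label{eq:ar}
\ip{a_k}{r_k}\ge\frac{\delta\bar h}2,\qquad \|a_k\|\le\frac{3\bar h}2,\qquad \|r_k\|\ge\frac{\delta\sqrt N}2 .
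\end{equation}
It follows that
\begin{equation}\label{eq:ratios}
\frac{\|a_k\|}{\|r_k\|}\le6\mu\sqrt N,\qquad \frac{\|a_k\|^2}{\ip{a_k}{r_k}}\le9\mu N,\qquad \frac{\ip{a_k}{r_k}}{6\|a_k\|}\ge\frac\delta{18}.
\end{equation}
The first two bounds explain the two values of $K$. They show that there is a universal $c_0\in(0,1)$ such that, if $M\le c_0K$, then $\kappa\ge2$ and Lemma~\ref{lem:hidden} applies to $(a_k,r_k)$ with $\Gamma=L/4$. We use part (a) in the general case and part (b) in the potential case. Let $A_k$ and $\Pi_k$ be the resulting map and projection, and define
\begin{equation}\label{eq:instance}
F(z,\xi)=\begin{cases}
\mu z+\Gamma U(z)+g_k+A_k(z),&\xi\text{ in a hard phase }k,\\
\mu(z-u)+b_k,&\xi\text{ in another phase }k,\\
\mu(z-u),&\xi=0 .
\end{cases}
\end{equation}

\begin{lemma}\label{lem:valid}
If $M\le c_0K$, the instance \eqref{eq:instance} satisfies Assumptions~\ref{as:lip} and \ref{as:mon} and has the solution $z^*=u$. Along every trajectory, a sum of $n$ consecutive noises has norm at most $s(n)/2$.
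\end{lemma}

\begin{proof}
The two assumptions follow from Lemma~\ref{lem:hidden} and $\mu+2\Gamma\le L$. In a hard phase, $u-r_k$ is orthogonal to $a_k$ and $r_k$. Hence $\Pi_ku=r_k$ and $F(u,\xi)=\mu u+g_k+a_k=b_k$. The other phases also have $F(u,\xi)=b_k$. All phases are equally likely, and $\sum_kb_k=0$ by \eqref{eq:kernel}. So $F(u)=0$.

The noise is linear in the kernel, so we bound the contributions of $\chi$ and of each $\psi_i$ separately. Let $\psi$ be one of them. Put $\Psi(m)=\sum_{m'\ge m}\psi(m')$ and $v_k=\sum_m\Psi(m)e_{k+m}$. The noise generated by $\psi$ in phase $k$ is $v_k-v_{k-1}$, and it has norm $\|\psi\|$. Set $Y(0)=Bv_0=Bv_N$, and
\[
Y\big((k-1)B+j\big)=(B-j)v_{k-1}+jv_k\qquad(1\le k\le N,\ 1\le j\le B).
\]
For every possible transition $\xi'\to\xi$, the noise generated by $\psi$ at $\xi$ equals $Y(\xi)-Y(\xi')$. Consequently a sum of $n$ consecutive values has norm at most $\min\{n\|\psi\|,2B\|\Psi\|\}$.

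Write $t_i=s(T_i)\min\{1,n/T_i\}$, so that $t_i\le s(n)$ by \eqref{eq:regular}. For $\psi=\psi_i$ we have
\[
\|\psi\|=\sqrt{2\ell_i},\qquad \|\Psi\|\le\ell_i\sqrt{2\ell_i},\qquad B\ell_i\le2T_i,\qquad \mu\sqrt M\phi_i=\sqrt{\ell_i}\,s(T_i)/T_i .
\]
So the term of $h$ containing $\psi_i$ contributes at most $4\sqrt2\,\eta t_i$. For $\psi=\chi$ we have $\|\psi\|=\sqrt2$ and $\|\Psi\|=1$. By \eqref{eq:regular}, $\Sigma\le4\sqrt M\phi_D$, and therefore $\mu\delta\le\eta\mu\phi_D/4\le\eta s(T_D)/(4T_D)$. Since $B\le2T_D$, the term $\mu\delta\chi$ contributes at most $\eta t_D$.

It remains to sum over $\mathcal I$. If $T_i\le n$, then $t_i=\mu T2^{-i/2}\phi_i$. Let $i_1$ be the smallest such index in $\mathcal I$. The definition of $\mathcal I$ gives $t_i\le2^{-(i-i_1)/4}t_{i_1}$ for the others. If $T_i>n$, then $t_i=\mu n2^{i/2}\phi_i$. With $i_2$ the largest such index in $\mathcal I$, we get $t_i\le2^{-(i_2-i)/4}t_{i_2}$. Thus
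\[
\sum_{i\in\mathcal I}t_i\le\frac{2s(n)}{1-2^{-1/4}}\le13s(n).
\]
The total is at most $(52\sqrt2+1)\eta s(n)\le75\eta s(n)\le s(n)/2$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}[Minimax error]\label{th:minimax}
In both the general and the potential case, for every profile $s$ and all $L\ge\mu>0$, $R>0$ and $1\le W\le T$,
\[
c\min\big\{R,\Phi(\min\{K,T/W\})\big\}\ \le\ \mathcal E^*\ \le\ C\min\big\{R,\Phi(\min\{K,T/W\})\big\}.
\]
The lower bound holds already for unconstrained problems driven by a stationary, irreducible, aperiodic finite Markov chain whose noise sums are bounded by $s$ on every trajectory.
\end{theorem}

\begin{proof}
For the upper bound, either output $z^0$ or use Theorem~\ref{th:adaptive} with $q$ large enough.

For the lower bound, fix a method with at most $Q$ calls. If $c_0K<1$, then $\Phi(K)\le C\phi_0$ by \eqref{eq:regular}, and Lemma~\ref{lem:twopoint} suffices. Otherwise let $M$ be the largest power of two with $M\le\min\{c_0K,T/W\}$. Take the instance \eqref{eq:instance} with a uniformly random orthonormal frame $e_1,\dots,e_N$, independent of the chain, in dimension $d=N+24000\,NQ$.

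With probability $3MB/(8MB+2)\ge3/10$ we have $MB<\xi^1\le4MB$. Since $T\le MB$, all $T$ samples then lie in hard phases. Fix such a trajectory and the random seed of the method, so that only the frame is random.

Consider the \emph{ideal run}, in which a query $z$ to a sample of phase $k$ is answered by $\mu z+\Gamma U(z)+g_k$. Everything that happens in this run up to the end of phase $k'$ is a function of $e_1,\dots,e_{k'}$. Since $W\le B$, a query made during phase $k'$ is addressed to a phase $k\in\{k'-1,k'\}$. The range of $\Pi_k$ is spanned by at most two orthonormal vectors, which are fixed linear combinations of the $e_j$ with $j\ge k+2>k'$. Given $e_1,\dots,e_{k'}$, each of them is uniform on the unit sphere of a subspace of dimension $d-k'$. So a query with $\|z\|\le3\rho$ satisfies
\[
\mathbb P\big(\|\Pi_kz\|>\delta/18\ \big|\ e_1,\dots,e_{k'}\big)\le\frac{18^2}{\delta^2}\cdot\frac{2\cdot9\rho^2}{d-N}=\frac{5832N}{d-N}\le\frac1{4Q}.
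\]
By Lemma~\ref{lem:hidden}, \eqref{eq:ratios} and a union bound, with probability at least $3/4$ we have $A_k(z)=0$ at every query of the ideal run. On this event the real run coincides with the ideal run, by induction on the queries.

The output $\tilde z$ of the ideal run is a function of $e_1,\dots,e_{5M}$. Given these vectors, $u'=\delta\sum_{j>5M}e_j$ has a symmetric law. Hence $\ip{\tilde z}{u'}\le0$ with probability at least $1/2$. In that case $\ip{u-\tilde z}{u'}\ge\|u'\|^2$, so $\|\tilde z-u\|\ge\|u'\|=\delta\sqrt{3M}$. The real output therefore has error at least $\delta\sqrt{3M}$ with probability at least $1/4$.

Averaging over the trajectory and the seed gives $\E\|\hat z-u\|^2\ge\frac9{40}M\delta^2$, and some fixed frame achieves this bound. Finally,
\[
\delta\sqrt M=\frac1{16}\min\Big\{\frac\Sigma{150},R\Big\},\qquad \Sigma\ge\frac{\Phi(M)}{12}\ge c\,\Phi(\min\{K,T/W\}),
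\]
where the last inequality follows from \eqref{eq:regular}.
\end{proof}

The instance above relies on old samples leaving the window. One may ask whether storing a few well-chosen samples removes the loss. A \emph{method with buffer} $W$ is defined like a method with window $W$, except that it may hold any $W$ samples, including the current one. It decides adaptively which samples to discard, and a discarded sample cannot be queried again. The logarithmic loss persists in this model.

\begin{theorem}[Arbitrary replay buffers]\label{th:buffer}
Let $s(x)=\sqrt{Vx}$. For every method with buffer $W$ there is a potential instance with $\|z^*\|\le R$ that satisfies Assumptions~\ref{as:lip}--\ref{as:noise} and has
\[
\|\hat z-z^*\|_{L^2}\ge c\min\bigg\{R,\ \frac1\mu\sqrt{\frac VT}\,\log\Big(2+\frac{\min\{\kappa,T\}}W\Big)\bigg\}.
\]
\end{theorem}

\begin{proof}
Let $M=2^D$ be the largest power of two with $M^4W\le c_1\min\{\kappa,T\}$, for a small universal $c_1\le c_0$. If there is none, Lemma~\ref{lem:twopoint} suffices. Here all $\phi_i$ equal $\sqrt{V/T}/\mu$. So $\Sigma=(D+1)\phi_0\le2\sqrt M\phi_0$ and $\bar h\le2\eta M\sqrt{V/T}$.

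We add a mask to each state of the potential instance. Enlarge the random orthonormal frame by one vector $e'_\xi$ for each of the $4MB$ states in hard phases. Match these states with the other $4MB$ nonzero states, and give the partner of $\xi$ the vector $-e'_\xi$. State $0$ has no mask. The chain visits a state and its partner alternately, so a sum of $n$ consecutive masks has norm at most $\sqrt n$.

Put $\nu=54N\sqrt W\,\bar h$. For a state $\xi$ of phase $k$, replace $b_k$ by $b_k+\nu e'_\xi$. If the phase is hard, keep $g_k$ and $r_k$, and build the map of Lemma~\ref{lem:hidden}(b) from $a'_\xi=a_k+\nu e'_\xi$ instead of $a_k$. Note that $\ip{a'_\xi}{r_k}=\ip{a_k}{r_k}$. For small $c_1$,
\[
\nu\le6M^2\sqrt{WV/T}\le\frac{\sqrt V}2,\qquad C_0\frac{\|a'_\xi\|^2}{\ip{a'_\xi}{r_k}}\le C\mu N^3W\le\frac L4 .
\]
Hence, as in Lemma~\ref{lem:valid}, Assumptions~\ref{as:lip}--\ref{as:noise} hold and $z^*=u$.

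Fix a seed and a trajectory with $MB<\xi^1\le4MB$. Its $T$ states are distinct. Call a sample \emph{exposed} once it has been kept beyond the end of its phase. At most $WN$ samples are ever exposed. In the ideal run we reveal $a'_\xi$ at the moment of exposure and answer queries to exposed samples truthfully. By Lemma~\ref{lem:hidden}(b), these answers depend only on $a'_\xi$ and $g_k$. Queries to samples of the current phase $k$ are answered by $\mu z+\Gamma U(z)+g_k$.

At a given moment of phase $k$, let $S$ be the span of $e_1,\dots,e_k$ and the exposed vectors. For each fixed set of states, the event that exactly this set has been exposed, and the history on that event, are determined by the corresponding spanning vectors. So, given the exposed set and these vectors, the law of the frame is invariant under the orthogonal maps that fix $S$ pointwise.

Write $v\in S$ as $v=v_0+\sum_{\xi'}\alpha_{\xi'}a'_{\xi'}$, where $v_0$ is in the span of $e_1,\dots,e_k$ and the sum is over the exposed states. Then $\ip v{e'_{\xi'}}=\nu\alpha_{\xi'}$, so Bessel's inequality gives
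\begin{equation}\label{eq:bessel}
\sum_{\xi'}|\alpha_{\xi'}|\le\frac{\sqrt{WN}}\nu\|v\|=\frac{\|v\|}{54\sqrt N\,\bar h}.
\end{equation}
Consider a query $z$ with $\|z\|\le3\rho$ to a state $\xi$ of the current phase, and let $v$ be its projection onto $S$. We have $\ip{a'_\xi}{v_0}=0$, and $|\ip{a'_\xi}{a'_{\xi'}}|\le\frac94\bar h^2$ by \eqref{eq:ar}. So \eqref{eq:bessel} gives $|\ip{a'_\xi}v|\le\delta\bar h/8$. By invariance, the conditional second moment of $\ip{a'_\xi}{z-v}$ is at most $9\rho^2\|a'_\xi\|^2/(d-N-WN)$. If $d$ is large enough, then with probability at least $3/4$ all such queries satisfy
\[
\ip{a'_\xi}z\le\delta\bar h/4\le\ip{a'_\xi}{r_k}/2 ,
\]
and the real and ideal runs coincide.

Finally, let $S$ be the span of $e_1,\dots,e_{5M}$ and all exposed vectors, and let $u'=\delta\sum_{j>5M}e_j$. The bound \eqref{eq:bessel} holds for this $S$ as well. With \eqref{eq:ar} it gives $|\ip{u'}v|\le\|u'\|\|v\|/36$ for $v\in S$. Since $u-u'\in S$, the component of $u$ orthogonal to $S$ has norm at least $\|u'\|/2$. Its conditional law is symmetric. As in Theorem~\ref{th:minimax}, some frame therefore has $\|\hat z-u\|_{L^2}\ge c\delta\sqrt M\ge c\min\{R,(D+1)\phi_0\}$. The choice of $M$ gives $D+1\ge c\log(2+\min\{\kappa,T\}/W)$.
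\end{proof}

\section{Discussion}

\paragraph{Markovian noise.}
Suppose, as in \cite{Source}, that the samples form a stationary Markov chain whose $t$-step law from any state is within $2^{-t/\tau}$ of the invariant law in total variation, where $\tau\ge1$. Suppose also that $\E\|b^1\|^2\le\sigma_*^2$. Applying Lemma~\ref{lem:ibragimov} to each coordinate gives $\E\ip{b^1}{b^{1+t}}\le2^{1-t/(2\tau)}\sigma_*^2$. Summing over $t$ shows that Assumption~\ref{as:noise} holds with $s(x)^2=13\tau\sigma_*^2x$. So Corollary~\ref{cor:tuning}(b) gives
\[
T=\mathcal O\bigg(\kappa\log\Big(2+\frac{R^2}\epsilon\Big)+\frac{\tau\sigma_*^2\log^2(2\kappa)}{\mu^2\epsilon}\bigg).
\]
Up to logarithms, the stochastic term is smaller by a factor $\tau$ than that of \cite{Source}, and by a factor $\kappa$ than that of \cite[Corollary~1]{Even}. The bound of \cite{Beznosikov} is also linear in $\tau$, but there $\tau$ multiplies the deterministic term as well and must be known. That result does not need monotone realizations, whereas ours does. Our bound depends on the chain only through $V$, which can be arbitrarily smaller than $\tau\sigma_*^2$.

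\paragraph{Three regimes.}
Let $s(x)=\sigma x^H$ with $0\le H\le1$, and put $N_*=\min\{K,T/W\}$. When $R$ is large, Theorem~\ref{th:minimax} gives, up to constants depending on $H$,
\[
(\mathcal E^*)^2\asymp\frac{\sigma^2}{\mu^2T^{2-2H}}\times
\begin{cases}
1,&H>1/2,\\
\log^2(2N_*),&H=1/2,\\
N_*^{1-2H},&H<1/2 .
\end{cases}
\]
The first factor is the benchmark $\phi_0^2$. Under long-range dependence, a single pass matches it with no condition number in the stochastic term. When the noise cancels faster than independent noise does, a streaming method can use only part of the gain. In all three regimes, a window with $W\le T/K$ improves the minimax error by at most a constant factor.

\paragraph{Scope.}
The lower bounds are worst-case over streams with a given profile. They use high dimension and chains whose mixing time is at least of order $T$. They do not show that the logarithm is necessary when the chain is also known to mix much faster, and they do not apply to a fixed small dataset that is traversed many times. Theorem~\ref{th:buffer} matches the upper bound when $W\le\min\{\kappa,T\}^{0.99}$, and we do not determine the rate for all buffer sizes and profiles. The selection step in Theorem~\ref{th:adaptive} uses no oracle calls, but we make no claim about its arithmetic cost. Whether full adaptation is possible with a constant number of calls per sample remains open.

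\appendix
\part*{Supplementary Material}

\section{Auxiliary Facts}

\begin{lemma}\label{lem:jacobian}
Let $A:\R^d\to\R^d$ be locally Lipschitz. If the symmetric part of $\nabla A$ is positive semidefinite almost everywhere, then $A$ is monotone. If $\|\nabla A\|_{\rm op}\le\Gamma$ almost everywhere, then $A$ is $\Gamma$-Lipschitz.
\end{lemma}

\begin{proof}
Mollifications of $A$ satisfy the same Jacobian bounds everywhere. Integrate along segments and pass to the locally uniform limit.
\end{proof}

\begin{lemma}\label{lem:peaks}
Let $\phi_0,\dots,\phi_D>0$, and let $\mathcal I$ be the set of indices $i$ such that $\phi_j\le2^{|i-j|/4}\phi_i$ for all $j$. Then $\sum_{j=0}^D\phi_j\le12\sum_{i\in\mathcal I}\phi_i$.
\end{lemma}

\begin{proof}
Given $j$, choose $i$ that maximizes $2^{-|i-j|/4}\phi_i$. For every $j'$ we then have
\[
\phi_{j'}\le2^{(|j'-j|-|i-j|)/4}\phi_i\le2^{|i-j'|/4}\phi_i ,
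\]
so $i\in\mathcal I$. Also $\phi_j\le2^{-|i-j|/4}\phi_i$. Sum over $j$ and use $\sum_{m\in\mathbb Z}2^{-|m|/4}<12$.
\end{proof}

\begin{lemma}[Ibragimov's inequality \cite{Ibragimov}]\label{lem:ibragimov}
Let $\mathcal A$ and $\mathcal B$ be $\sigma$-fields such that $|\mathbb P(E'\mid E)-\mathbb P(E')|\le\varepsilon$ for all $E'\in\mathcal B$ and all $E\in\mathcal A$ of positive probability. Let $X$ and $Y$ be real square integrable variables, measurable with respect to $\mathcal A$ and $\mathcal B$ respectively. Then $|\operatorname{Cov}(X,Y)|\le2\sqrt\varepsilon\,\|X\|_{L^2}\|Y\|_{L^2}$.
\end{lemma}

\end{document}
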